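\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\PROX}{\operatorname{PROX}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}

\title{The accelerated coordinate descent method\\ needs a linear number of random bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness a coordinate descent method needs in order to be fast. For problems with $n$ blocks and a local quadratic error bound with coefficient $\mu$, random sampling improves the complexity of acceleration by a factor $\sqrt n$. Our main result gives the whole trade-off behind this gain. Among all methods that can visit at most $2^h$ different sets of blocks in each half pass, the optimal number of block derivatives is $\Theta\big(n\sqrt{n/(h\mu)}\,\ln(1/\epsilon)\big)$, for every $1\le h\le n$. Hence no rule that generates the blocks from a seed of $o(n)$ bits preserves the randomized rate, whatever the updates are. Conversely, we give a method that uses $b$ random bits for its entire run and matches the bound with $h=\min(b,n)$ up to a subpolynomial factor. The lower bound uses blocks of polynomial dimension. We also prove a weaker version for scalar coordinates.
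\end{abstract}

\section{Introduction}

\subsection{Motivation}

This paper is about composite convex problems
\[
\min_x\; F(x)=f(x)+\psi(x),\qquad x=(x^1,\dots,x^n),
\]
in which $f$ is smooth along each of the $n$ blocks and $\psi$ is block separable. A coordinate method evaluates the derivative of $f$ with respect to one block at a time. We measure its cost by the number of these evaluations.

Acceleration of such methods began with Nesterov~\cite{Nes12}. It was made efficient in~\cite{LS13} and extended to composite problems in~\cite{FR15,LLX15}. Fercoq and Qu~\cite{FQ18} showed that, by restarting the method APPROX of~\cite{FR15}, one can replace strong convexity with a local quadratic error bound (see also~\cite{LL18,NF19}). When the block Lipschitz constants are scaled to one and the error bound coefficient is $\mu$, their analysis gives the costs
\begin{equation}\label{eq:ends}
O\Big(\frac{n}{\sqrt\mu}\ln\frac1\epsilon\Big)\ \text{ with one random block per iteration,}\qquad
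O\Big(\frac{n^{3/2}}{\sqrt\mu}\ln\frac1\epsilon\Big)\ \text{ with full gradients.}
\end{equation}
This factor $\sqrt n$ is the theoretical reason to prefer coordinate descent.

The first bound in~\eqref{eq:ends} supposes a new independent block at every iteration. Implementations seldom work in this way. They expand a short seed with a pseudorandom generator, alternate between a few fixed orders, or read the data in contiguous chunks. One would like to know whether a well designed rule of this kind can keep the gain.

The literature mostly deals with the two extremes. Cyclic coordinate descent can be much slower than the randomized method~\cite{SY21}, and random permutations repair the standard bad examples~\cite{LW19}. The first bound in~\eqref{eq:ends} is optimal for independent sampling under a span condition~\cite{HFY19}. For finite sums, Woodworth and Srebro~\cite{WS16} separated deterministic from randomized methods. Such a separation says little about seeds. A method with $b$ random bits can be simulated by $2^b$ deterministic runs, so a gap of $\sqrt n$ only shows that about $\frac12\log_2 n$ bits are needed. We are not aware of any earlier superlogarithmic lower bound for coordinate methods.

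\subsection{Contributions}

We show that the number of bits needed is linear in $n$, and that $b\le n$ bits are worth a speedup of order $\sqrt b$ at most. Call \emph{pattern} the set of blocks visited during one half pass. We obtain results in three settings.
\begin{enumerate}
\item If each half pass has at most $2^h$ possible patterns, the optimal cost is
\[
\Theta\Big(n\sqrt{\frac{n}{h\mu}}\,\ln\frac1\epsilon\Big),\qquad 1\le h\le n.
\]
The lower bound holds for strongly convex functions with $\psi=0$. The method may use function values, query arbitrary points and choose among its patterns adaptively. The upper bound is reached by restarted APPROX on fixed groups of blocks.

\item If the sequence of blocks is generated from $b$ random bits, the lower bound applies with $h=\min(b,n)$. We match it up to a subpolynomial factor with a method that uses the same list of random groups in many successive subproblems.

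\item If the blocks are scalar, we prove a lower bound for methods that move a coordinate only after seeing a nonzero derivative there. When the randomized method needs $K$ passes, keeping its rate requires $\Omega(n/K)$ bits.
\end{enumerate}

Our hard function descends from the chain of affine pieces of Nemirovski and Yudin~\cite{NY83}. Hiding a piece among the indices that a deterministic method does not query, and using random directions, are ideas found in~\cite{WS16}. We also use entropic smoothing~\cite{Nes05} and a norm term that neutralizes large queries~\cite{GKNS21}. The new step is to defeat $2^h$ patterns with \emph{the same} directions, through a soft maximum whose price is $h$ and not $2^h$. The reuse of random bits rests on the random rounding of Saks and Zhou~\cite{SZ99} (see also~\cite{HK18}), applied inside an accelerated proximal point scheme~\cite{LMH15}. Reusing samples across subproblems was studied for variance reduction in~\cite{JKSW25}.

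Section~\ref{sec:setting} defines the model and analyses restarted APPROX on groups. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:seed} presents the method with a short seed, and Section~\ref{sec:scalar} treats scalar coordinates.

\section{Problems, assumptions and algorithms}
\label{sec:setting}

\subsection{Problem and assumptions}

Let $x=(x^1,\dots,x^n)$ with $x^i\in\R^d$. The function $f$ is convex and differentiable, and $\psi(x)=\sum_i\psi^i(x^i)$ is proper, closed and convex. The set $\cX^*$ of minimizers of $F$ is nonempty and $F^*$ is the optimal value. Norms are Euclidean, and $\nabla_i f$ is the derivative with respect to block $i$.

\begin{ass}\label{ass:smooth}
For every $x$ and every $p$ supported on one block,
$f(x+p)\le f(x)+\ve{\nabla f(x)}{p}+\frac12\|p\|^2$.
\end{ass}

\begin{ass}\label{ass:growth}
We have $F(0)-F^*\le1$, and $F(x)-F^*\ge\frac\mu2\dist(x,\cX^*)^2$ whenever $F(x)\le F(0)$.
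\end{ass}

These are the assumptions of~\cite{FQ18} for serial sampling, after a translation and a rescaling. A problem that satisfies both is called \emph{admissible}. In the whole paper
\[
n\ge4,\qquad 0<\mu\le 1/2000,\qquad 0<\epsilon\le10^{-4},
\]
and constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

Suppose that $p=p_1+\dots+p_\tau$, where each $p_l$ is supported on one block. Convexity gives $f(x+p)\le\frac1\tau\sum_l f(x+\tau p_l)$. Therefore, for every $p$ supported on at most $\tau$ blocks,
\begin{equation}\label{eq:group}
f(x+p)\le f(x)+\ve{\nabla f(x)}{p}+\frac\tau2\|p\|^2 .
\end{equation}

\subsection{Coordinate methods and their patterns}

A \emph{method with budget $N$} knows $n,d,\mu,\epsilon$ and $\psi$. For $t=1,\dots,N$ it makes a query $(x_t,i_t)$ and receives $f(x_t)$ and $\nabla_{i_t}f(x_t)$. It then returns a point $x_{N+1}$. Its choices are measurable functions of the earlier answers and of a random variable independent of the problem, and they are defined for every sequence of answers. The method is \emph{successful} if, on every admissible problem, $F(x_{N+1})-F^*\le\epsilon$ with probability at least $2/3$.

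Let $s=\lfloor n/2\rfloor$. For $j\ge0$, \emph{round} $j$ consists of the queries with $js<t\le(j+1)s$. Its \emph{pattern} is the set of the blocks $i_t$ queried in it. A round that starts after the last query has the empty pattern.

\begin{definition}
Let $h\ge1$ and $b\ge0$ be integers.
\begin{itemize}
\item A method has \emph{pattern entropy at most $h$} if there are families $\cA_0,\cA_1,\dots$, each made of at most $2^h$ sets of size at most $s$, such that the pattern of round $j$ belongs to $\cA_j$ for all answers and all random draws.
\item A \emph{$b$-bit method} is a method whose random variable consists of $b$ unbiased bits and whose blocks $i_1,\dots,i_N$ depend on these bits only.
\end{itemize}
\end{definition}

Every method has pattern entropy at most $n$. For $b\ge1$, a $b$-bit method has pattern entropy at most $b$.

\subsection{Restarted APPROX on groups of blocks}

Given $1\le g\le n$, we split the blocks into $g$ fixed nonempty groups of size at most $\tau=\lceil n/g\rceil$. Note that $g\tau\le2n$. By~\eqref{eq:group}, each group can be treated as one block with Lipschitz constant $\tau$. We write APPROX$(x,K)$ for the output of $K$ iterations of APPROX started at $x$, with one uniformly random group per iteration. We only need the following property.

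\begin{proposition}[\cite{FR15}]\label{prop:approx}
For $K\ge1$ and $F(x)<\infty$, the point $x'=\mathrm{APPROX}(x,K)$ satisfies
\[
\Exp[F(x')-F^*]\le\frac{4g^2}{(K-1+2g)^2}\Big(\big(1-\tfrac1g\big)(F(x)-F^*)+\frac\tau2\dist(x,\cX^*)^2\Big).
\]
\end{proposition}

Algorithm~\ref{alg:group} is the fixed restart scheme of~\cite{FQ18} applied to the groups.

\begin{algorithm}
\begin{algorithmic}
\STATE Set $\tilde x_0=0$ and $K_0=\lceil8g\sqrt{\tau/\mu}\,\rceil$.
\FOR{$r=0,\dots,\lceil\frac12\ln(3/\epsilon)\rceil-1$}
\STATE $x'=\mathrm{APPROX}(\tilde x_r,K_0)$
\STATE $\tilde x_{r+1}=x'$ if $F(x')\le F(\tilde x_r)$, and $\tilde x_{r+1}=\tilde x_r$ otherwise
\ENDFOR
\RETURN the last point $\tilde x_{r+1}$
\end{algorithmic}
\caption{Restarted APPROX on $g$ groups}
\label{alg:group}
\end{algorithm}

\begin{proposition}\label{prop:upper}
Let $1\le h\le n$ and $g=\max(1,\lfloor h/3\rfloor)$. Algorithm~\ref{alg:group} is successful, has pattern entropy at most $h$ and has budget $O\big(n\sqrt{n/(h\mu)}\ln(1/\epsilon)\big)$. It is deterministic when $g=1$.
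\end{proposition}

\begin{proof}
We always have $F(\tilde x_r)\le F(0)$. By Proposition~\ref{prop:approx} and Assumption~\ref{ass:growth}, each restart multiplies the expected gap by at most $4g^2(1+\tau/\mu)/K_0^2\le1/8$. The final expected gap is at most $\epsilon/3$, and Markov's inequality shows success.

We make every iteration last exactly $\tau$ queries, by repeating a query if necessary. Function values are obtained by extra queries to block $1$, at fixed times. A restart costs $O(K_0\tau)=O\big(n\sqrt{n/(g\mu)}\big)$ queries, and $g\ge h/6$.

The pattern of a given round is determined by the groups of the first and last iterations that meet it, together with the set of groups used in between. There is one possibility if $g=1$. Otherwise there are at most $g^22^g\le2^{3g}\le2^h$.
\end{proof}

\section{Lower bound with a limited number of patterns}
\label{sec:lower}

We now prove that grouping is an optimal use of $2^h$ patterns. The hard function is a chain of links. Link $j$ stays high as long as one set of a prescribed list is untouched, and while it is high the later links do not appear in the gradient. The list will contain an untouched set for every possible pattern of round $j$.

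\subsection{A chain of soft maxima}

Fix integers $h\ge1$, $k\ge1$ and $J\ge0$ such that $\mu h/k\le1/256$, and set
\begin{equation}\label{eq:param}
a=8\sqrt{\frac{\mu h}{k}}\le\frac12,\qquad \theta=1-a,\qquad c=\frac{8h}{a},\qquad m=J+\lceil1/a\rceil,\qquad \zeta=\frac1{10m^2}.
\end{equation}
We will use the relations $\mu c/k=a/8$, $c\ge16$ and $\theta\ge e^{-3a/2}$.

Let $I=\{1,\dots,4k\}$. The function depends on two kinds of data.
\begin{itemize}
\item For $0\le j<m$, a nonempty list $\cS_j$ obtained by concatenating at most $2^h$ partitions of $I$ into four sets of size $k$. Thus $|\cS_j|\le2^{h+2}$, and each $i\in I$ lies in exactly one quarter of the members of $\cS_j$.
\item Orthonormal vectors $u_{ij}$ for $i\in I$ and $0\le j<m$. Each is supported on one block, and for fixed $j$ these blocks are distinct.
\end{itemize}
Write $X_{ij}(x)=\ve{u_{ij}}{x}$ and
\[
x_*=\frac ck\sum_{j<m}\sum_{i\in I}\theta^ju_{ij},\qquad \rho=\|x_*\|,\qquad r(x)=\min_z\Big\{\max(\|z\|-\rho,0)+\frac12\|z-x\|^2\Big\}.
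\]
The number $\rho$ does not depend on the vectors $u_{ij}$. The function $r$ is convex, radial and nonnegative, and both $r$ and $\nabla r$ are $1$-Lipschitz. It vanishes for $\|x\|\le\rho$, and $r(x)\ge\|x\|-\rho-1$.

The links are the convex functions
\[
\phi_j(x)=\theta^jc+\theta^j\ln\bigg(\frac1{|\cS_j|}\sum_{S\in\cS_j}\exp\Big(-\theta^{-j}\sum_{i\in S}X_{ij}(x)\Big)\bigg)+\zeta(m-j)\,r(x).
\]
To assemble them, let
\[
W=\Big\{w\in\R^m_+:\ \sum_{l\ge j}w_l\le\theta^j\ \text{ for }0\le j<m\Big\},\qquad \bar w=(a\theta^j)_{0\le j<m}\in W,
\]
and define, with $\phi=(\phi_0,\dots,\phi_{m-1})$,
\begin{equation}\label{eq:f}
G(y)=\max_{w\in W}\Big\{\ve wy-\frac12\|w-\bar w\|^2\Big\},\qquad f(x)=\frac12G(\phi(x))+\frac\mu2\|x\|^2 .
\end{equation}
The function $G$ is convex and nondecreasing in each variable. It is the conjugate of a $1$-strongly convex function, so its gradient is $1$-Lipschitz and equals the maximizer in~\eqref{eq:f}. We put $w(x)=\nabla G(\phi(x))$.

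The first derivative of the logarithmic term of $\phi_j$ with respect to $X_{ij}$ has the form $-\pi_{ij}(x)$ with $\pi_{ij}(x)\in[0,1]$. The second derivative is $\theta^{-j}\pi_{ij}(1-\pi_{ij})\le\theta^{-j}/4$, however long the list $\cS_j$ is. By the chain rule,
\begin{equation}\label{eq:grad}
\nabla f(x)=-\frac12\sum_{j<m}\sum_{i\in I}w_j(x)\,\pi_{ij}(x)\,u_{ij}+\sigma(x)\,x
\end{equation}
for a scalar $\sigma(x)$. The quantities $f(x)$, $w_j(x)$, $\pi_{ij}(x)$ and $\sigma(x)$ depend only on $\|x\|$ and on the numbers $X_{il}(x)$.

\begin{lemma}\label{l:admissible}
The function $f$ is $\mu$-strongly convex and satisfies Assumption~\ref{ass:smooth}. Its minimizer is $x_*$, and $f(0)-f(x_*)\le c/2$.
\end{lemma}

\begin{proof}
The function $G\circ\phi$ is convex, so $f$ is $\mu$-strongly convex.

Let $p$ be supported on one block. For each $j$, moving from $x$ to $x+p$ changes at most one of the numbers $X_{ij}$. Call this change $p_j$. By orthonormality, $\sum_jp_j^2\le\|p\|^2$. The increments $\delta_j=\phi_j(x+p)-\phi_j(x)$ satisfy
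\[
|\delta_j|\le|p_j|+\zeta m\|p\|,\qquad \delta_j\le\ve{\nabla\phi_j(x)}{p}+\frac{p_j^2}{8\theta^j}+\frac{\zeta m}{2}\|p\|^2 .
\]
In particular $\|\delta\|\le1.1\|p\|$. Now $G(\phi(x)+\delta)\le G(\phi(x))+\ve{w(x)}{\delta}+\frac12\|\delta\|^2$, with $w_j(x)\le\theta^j$ and $\sum_jw_j(x)\le1$. Hence
\[
f(x+p)-f(x)-\ve{\nabla f(x)}{p}\le\frac12\Big(\frac18+\frac1{20}+\frac{1.21}{2}+\mu\Big)\|p\|^2\le\frac12\|p\|^2 .
\]

At $x_*$ we have $\sum_{i\in S}X_{ij}=\theta^jc$ for all $S\in\cS_j$, and $r$ and $\nabla r$ vanish. So $\phi(x_*)=0$, $w(x_*)=\bar w$, $\pi_{ij}(x_*)=1/4$ and $\sigma(x_*)=\mu$. The coefficient of $u_{ij}$ in~\eqref{eq:grad} is then $\theta^j(-a/8+\mu c/k)=0$, and $x_*$ is the minimizer. Finally, $G(0)=0$ gives $f(x_*)\ge0$, and $\phi_j(0)=\theta^jc\le c$ gives $f(0)\le c/2$.
\end{proof}

Let
\[
\kappa=\frac{\zeta\theta^m}{2k(\rho+1)} .
\]
We say that $x$ \emph{misses} the pair $(i,j)$ if $|X_{ij}(x)|\le\kappa\|x\|$.

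\begin{lemma}\label{l:block}
\begin{enumerate}
\item[(i)] Let $S\in\cS_j$. Suppose that $x$ misses $(i,j)$ for all $i\in S$, and misses $(i,l)$ for all $i\in I$ and $l>j$. Then $w_l(x)=0$ for all $l>j$.
\item[(ii)] If $x$ misses $(i,l)$ for all $i\in I$ and $l\ge J$, then $f(x)-f(x_*)\ge\theta^{2J}c/40$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We keep only the term $S$ in $\phi_j$ and use $\ln|\cS_j|\le3h$. For $l>j$ we bound all the terms of $\phi_l$. This gives
\begin{align*}
\phi_j(x)&\ge\theta^j(c-3h)-k\kappa\|x\|+\zeta(m-j)\,r(x),\\
\phi_l(x)&\le\theta^{j+1}c+k\kappa\|x\|+\zeta(m-j-1)\,r(x).
\end{align*}
From $\|x\|\le r(x)+\rho+1$ we get $2k\kappa\|x\|\le\zeta r(x)+\theta^m$. Since $ac=8h$,
\[
\phi_j(x)-\phi_l(x)\ge5h\theta^j-\theta^m>\theta^j .
\]
Let $w=w(x)$ and suppose that $w_l>0$. Moving a small mass from $w_l$ to $w_j$ increases no tail sum, so it keeps $w$ in $W$. In this direction, the derivative of the function maximized in~\eqref{eq:f} is
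\[
(\phi_j(x)-w_j+\bar w_j)-(\phi_l(x)-w_l+\bar w_l)\ge\phi_j(x)-\phi_l(x)-\theta^j>0 .
\]
This contradicts the optimality of $w$.

(ii) Let $z$ be the part of $x_*$ formed by the terms with index $l\ge J$. If $\|x\|\ge2\rho$, then $\|x-x_*\|\ge\rho\ge\|z\|$. Otherwise $|X_{il}(x)|\le2\kappa\rho\le\theta^m/k\le X_{il}(x_*)/2$ for all $l\ge J$. In both cases $\|x-x_*\|\ge\|z\|/2$. By strong convexity,
\[
f(x)-f(x_*)\ge\frac\mu8\|z\|^2=\frac h2\sum_{l=J}^{m-1}\theta^{2l}\ge\frac h2\,\theta^{2J}\,\frac{1-e^{-2}}{2a}\ge\frac{\theta^{2J}c}{40}. \qedhere
\]
\end{proof}

By Lemma~\ref{l:admissible}, the rescaled function $\tilde f(x)=\frac2c\,f(\sqrt{c/2}\,x)$, with $\psi=0$, is an admissible problem. A method for $\tilde f$ can be viewed as a method for $f$ with the same patterns, so we will argue with $f$. In terms of $\tilde f$, the gap in Lemma~\ref{l:block}(ii) is $\theta^{2J}/20$.

\subsection{Optimal complexity for every pattern entropy}

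The answers of the oracle depend on the inner products of the query with directions that have not been revealed yet. The following standard fact, proved in the appendix, shows that these numbers are of little help.

\begin{lemma}\label{l:hide}
Let $u$ be uniform on the unit sphere of a Euclidean space $E$ with $\dim E>T$. Let $z_1,\dots,z_T\in E$, where $z_t$ is a measurable function of $\ve u{z_1},\dots,\ve u{z_{t-1}}$. Then for every $\kappa>0$,
\[
\Prob\big(\exists t:\ |\ve u{z_t}|>\kappa\|z_t\|\big)\le\frac{T}{\kappa^2(\dim E-T)} .
\]
\end{lemma}

\begin{theorem}\label{th:lower}
There is a number $d_0$, polynomial in $n$, $1/\mu$ and $1/\epsilon$, such that the following holds for $d\ge d_0$ and $1\le h\le n$. Consider a method with pattern entropy at most $h$ and budget
\begin{equation}\label{eq:lower}
N\le\frac{n}{320}\sqrt{\frac{n}{h\mu}}\,\ln\frac1\epsilon .
\end{equation}
There is an admissible problem, with $\psi=0$ and a $\mu$-strongly convex objective, on which $F(x_{N+1})-F^*>\epsilon$ with probability at least $9/10$.
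\end{theorem}

\begin{proof}
We choose a random instance, run the method against a modified oracle, show that with high probability the modification has no effect, and bound the final gap.

\emph{Step 1: The instance.}
Take $k=\lfloor n/4\rfloor$ and $J=\lceil N/s\rceil$. Then $k\ge n/7$, $\mu h/k\le1/256$ and $2n/5\le s\le3k$. We identify $I$ with the first $4k$ blocks. For each $A\in\cA_j$, the set $I\setminus A$ has at least $k$ elements. So there is a partition of $I$ into four sets of size $k$, one of which is disjoint from $A$. Let $\cS_j$ be the concatenation of these partitions. Independently for each $i\in I$, let $(u_{i0},\dots,u_{i,m-1})$ be a uniformly random orthonormal frame in block $i$.

\emph{Step 2: A modified oracle.}
In round $j$, the modified oracle returns $f(x)$ and the requested block of~\eqref{eq:grad}, after deleting the terms $w_l\pi_{il}u_{il}$ with $l>j$. In the run of the method against this oracle, we say that a query \emph{exposes} $(i,l)$ if it is made to block $i$ in a round $j\ge l$. Let $\mathcal E$ be the event that, for every $t\le N+1$, the point $x_t$ misses all pairs that the first $t-1$ queries did not expose.

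Fix $(i,l)$. Condition on the random variable of the method and on all the frame vectors other than $u_{il}$. Then $u_{il}$ is uniform on the unit sphere of a subspace $E$ of dimension $d-m+1$. Before $(i,l)$ is exposed, the answers depend on $u_{il}$ only through its inner products with the query points. Let $z_t$ be the projection of $x_t$ onto $E$ if the first $t-1$ queries did not expose $(i,l)$, and let $z_t=0$ otherwise. Lemma~\ref{l:hide} applies with $T=N+1$. By a union bound over the pairs, $\Prob(\mathcal E)\ge9/10$ provided that
\begin{equation}\label{eq:dim}
d\ge m+N+10\,nm(N+1)/\kappa^2 .
\end{equation}

\emph{Step 3: The two oracles agree on $\mathcal E$.}
Consider a query of round $j$ in the modified run, and let $A\in\cA_j$ be the pattern of that round. Take $S\in\cS_j$ disjoint from $A$. No pair $(i,j)$ with $i\in S$ has been exposed, and no pair $(i,l)$ with $l>j$ has been exposed. On $\mathcal E$, Lemma~\ref{l:block}(i) shows that the deleted terms are zero, so the modified answer is the true one. By induction on $t$, the true run and the modified run coincide on $\mathcal E$.

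\emph{Step 4: The final gap.}
All queries belong to rounds $0,\dots,J-1$. On $\mathcal E$ the output therefore misses all pairs $(i,l)$ with $l\ge J$. By Lemma~\ref{l:block}(ii), its gap for $\tilde f$ is at least
\begin{equation}\label{eq:final}
\frac{\theta^{2J}}{20}\ge\frac1{80}\exp\Big(-\frac{3aN}{s}\Big)\ge\frac1{80}\exp\Big(-\frac{160N\sqrt{h\mu}}{n^{3/2}}\Big)\ge\frac{\sqrt\epsilon}{80}>\epsilon .
\end{equation}
By Fubini's theorem, there is a fixed choice of the frames for which $\mathcal E$ has probability at least $9/10$.

It remains to bound the dimension. The numbers $N$, $1/a$, $m$ and $\rho$ are bounded by polynomials in $n$, $1/\mu$ and $1/\epsilon$. By~\eqref{eq:final}, $\theta^m=\theta^J\theta^{\lceil1/a\rceil}=\Omega(\epsilon^{1/4})$. Hence $1/\kappa$ and the right-hand side of~\eqref{eq:dim} are polynomially bounded as well.
\end{proof}

\begin{corollary}\label{cor:tight}
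Let $d\ge d_0$.
\begin{enumerate}
\item[(i)] For $1\le h\le n$, the smallest budget of a successful method with pattern entropy at most $h$ is $\Theta\big(n\sqrt{n/(h\mu)}\ln(1/\epsilon)\big)$.
\item[(ii)] If $b\ge1$ and a successful $b$-bit method has budget at most $\gamma\,\frac{n}{\sqrt\mu}\ln\frac1\epsilon$, then $b\ge n/(320\gamma)^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Proposition~\ref{prop:upper} and Theorem~\ref{th:lower}. Part (ii) is Theorem~\ref{th:lower} with $h=\min(b,n)$.
\end{proof}

\begin{remark}
Suppose that the blocks are stored in a fixed order and that every round reads at most $p$ contiguous segments, selected in any way. There are at most $n^{2p}$ nonempty patterns. Hence the budget must be $\Omega\big(n\sqrt{n/(p\mu\ln n)}\ln(1/\epsilon)\big)$. The randomized rate thus requires $\Omega(n/\ln n)$ jumps in memory per pass, even with unlimited random bits.
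\end{remark}

\begin{remark}
Seed length can be replaced by Shannon entropy. Suppose that $(i_1,\dots,i_N)$ does not depend on the answers and has entropy at most $b\ge1$ bits. By Markov's inequality, the sequences of probability at least $2^{-2b}$ carry at least half of the mass. Conditioned on them, the method has pattern entropy at most $2b$. Under~\eqref{eq:lower} with $h=\min(2b,n)$, it fails on some problem with probability at least $9/20$, so it is not successful.
\end{remark}

\begin{remark}
Theorem~\ref{th:lower} is a statement about oracle complexity. The hard function may have exponentially many terms in $h$, so the theorem does not rule out cryptographic generators for objectives that are cheap to evaluate. Also, a rule that picks every block from the observed derivatives may have pattern entropy of order $n$ without using any random bit. For such rules the theorem only gives the bound with $h=n$.
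\end{remark}

\section{Reusing the random bits}
\label{sec:seed}

Algorithm~\ref{alg:group} has few patterns per round, but it draws new bits at every iteration. In this section we show that about $g$ bits suffice for the whole run. The idea is to solve many proximal subproblems with one list of random groups. A subproblem normally depends on the list through the earlier solutions. Rounding these solutions to a randomly shifted grid removes this dependence.

We keep the groups of Section~\ref{sec:setting}, with $g$ a power of two. Let $D=nd$ and $\Lambda=\ln\big(D/(\mu\epsilon)\big)$, so that $\Lambda\ge18$. Fix an integer $1\le\ell\le\sqrt\Lambda$ and set
\[
q=\big\lceil(\tau/\mu)^{1/(2\ell)}\big\rceil\ge2,\qquad B=\lceil C\Lambda\rceil,\qquad Q=2^B,\qquad T=6q\ell B,\qquad M=22g\ell B .
\]
We have $\ell\ln q=O(\Lambda)$ and $\ell\ln(12\ell B)=O\big(\sqrt\Lambda\,\ln(C\Lambda)\big)$. So we can choose the absolute constant $C$ large enough that
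\begin{equation}\label{eq:Q}
Q\ge10q^2\sqrt D,\qquad Q\ge1+2\sqrt{2/\mu},\qquad Q\ge9BD(2T)^\ell,\qquad \frac n2\Big(\sqrt{\frac{2}{\mu Q}}+\frac BQ\Big)^2\le\epsilon .
\end{equation}
For $0\le l\le\ell$, let
\[
\lambda_l=\tau q^{-2l},\qquad R_l=Q^{\ell-l+1},\qquad \delta_l=Q^{-2(\ell-l)-1},\qquad P_l(y)=\arg\min_x\Big\{F(x)+\frac{\lambda_l}{2}\|x-y\|^2\Big\}.
\]
Note that $\lambda_\ell\le\mu$. For $\eta>0$ and $\xi\in\{0,\dots,Q-1\}$, we denote by $[x]_{\eta,\xi}$ the vector obtained by applying $t\mapsto\eta\lfloor t/\eta+\xi/Q\rfloor$ to each of the $D$ entries of $x$.

Algorithm~\ref{alg:prox} approximates $P_l$. Its seed $\omega_0$ is a list of $M$ independent uniform groups. For $l\ge1$, the seed $\omega_l$ consists of \emph{one} seed $\omega_{l-1}$ and of $T$ independent uniform shifts $\xi_0,\dots,\xi_{T-1}$.

\begin{algorithm}
\begin{algorithmic}
\IF{$l=0$}
\STATE Set $x=0$.
\FOR{each group $\Gamma$ of the list $\omega_0$}
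\STATE $x^\Gamma\leftarrow\arg\min_z\big\{\ve{\nabla_\Gamma f(x)}{z}+\frac\tau2\|z-x^\Gamma\|^2+\sum_{i\in\Gamma}\psi^i(z^i)+\frac\tau2\|z-y^\Gamma\|^2\big\}$
\ENDFOR
\RETURN $x$
\ELSE
\STATE Set $x_{-1}=x_0=y$ and $\eta=Q\delta_{l-1}$.
\FOR{$t=0,\dots,T-1$}
\STATE $v_t=x_t+\frac{q-1}{q+1}(x_t-x_{t-1})$
\STATE $p_t=[\PROX_{l-1}(v_t;\omega_{l-1})]_{\eta,\xi_t}$
\STATE $x_{t+1}=q^{-2}y+(1-q^{-2})p_t$
\ENDFOR
\RETURN $p_{T-1}$
\ENDIF
\end{algorithmic}
\caption{$\PROX_l(y;\omega_l)$}
\label{alg:prox}
\end{algorithm}

We need the stability of Nesterov's method under small errors. Results of this type are classical~\cite{SLB11}, and the version below is proved in the appendix.

\begin{lemma}\label{l:nesterov}
Let $\Phi$ be $q^{-2}$-strongly convex, with a $1$-Lipschitz gradient and minimizer $\bar x$. Let $x_{-1}=x_0$, $v_t=x_t+\frac{q-1}{q+1}(x_t-x_{t-1})$ and $\|x_{t+1}-v_t+\nabla\Phi(v_t)\|\le\beta$ for all $t$. Then
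\[
\max\big(\|x_t-\bar x\|,\|v_t-\bar x\|\big)\le\sqrt2\,q\,e^{-t/(2q)}\|x_0-\bar x\|+3q^2\beta .
\]
\end{lemma}

\begin{proposition}\label{prop:prox}
For every admissible problem, every $0\le l\le\ell$ and every fixed $y$ with $\|y\|\le R_l$,
\[
\Prob\big(\|\PROX_l(y;\omega_l)-P_l(y)\|>\delta_l\big)\le(2T)^l\,\frac{3D}{Q}.
\]
\end{proposition}

\begin{proof}
We argue by induction on $l$. Fix $x^\circ\in\cX^*$ with $\|x^\circ\|\le\sqrt{2/\mu}$, which exists by Assumption~\ref{ass:growth}.

\emph{Step 1: The case $l=0$.}
Let $H=F+\frac\tau2\|\cdot-y\|^2$, with minimum $H^*$. By~\eqref{eq:group}, separability and the convexity of $f$, one update $x\to x^+$ satisfies
\[
\Exp[H(x^+)\mid x]\le\Big(1-\frac1g\Big)H(x)+\frac1g\Big(H(z)+\frac\tau2\|z-x\|^2\Big)\qquad\text{for every }z .
\]
Take $z=(x+P_0(y))/2$. As $H$ is $\tau$-strongly convex, the last bracket is at most $(H(x)+H^*)/2$. So the expected gap contracts by the factor $1-1/(2g)$. The initial gap is at most $1+\frac\tau2R_0^2$, and hence
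\[
\Exp\|\PROX_0(y;\omega_0)-P_0(y)\|^2\le3R_0^2e^{-M/(2g)}\le3R_0^2Q^{-11\ell}\le3\delta_0^2/Q .
\]
Markov's inequality gives the claim.

\emph{Step 2: An ideal run.}
Let $l\ge1$. The ideal run is the loop of Algorithm~\ref{alg:prox} with $P_{l-1}(v_t)$ in place of $\PROX_{l-1}(v_t;\omega_{l-1})$, the rounding being kept. Consider
\[
\Phi(v)=(1-q^{-2})\min_x\Big\{\frac{F(x)}{\lambda_{l-1}}+\frac12\|x-v\|^2\Big\}+\frac{q^{-2}}2\|v-y\|^2 .
\]
This function satisfies the assumptions of Lemma~\ref{l:nesterov}, and
\[
v-\nabla\Phi(v)=q^{-2}y+(1-q^{-2})P_{l-1}(v).
\]
Let $\bar x$ be its minimizer and $\bar p=P_{l-1}(\bar x)$. Then $\bar x=q^{-2}y+(1-q^{-2})\bar p$. It follows that $\lambda_l(y-\bar p)=\lambda_{l-1}(\bar x-\bar p)\in\partial F(\bar p)$, that is, $\bar p=P_l(y)$. In particular
\[
\|y-\bar x\|\le\|y-\bar p\|\le\|y-x^\circ\|\le2R_l .
\]
The rounding error is at most $\eta\sqrt D=\delta_l\sqrt D/Q\le\delta_l/(10q^2)$. By Lemma~\ref{l:nesterov}, for all values of the shifts,
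\[
\max\big(\|x_t-\bar x\|,\|v_t-\bar x\|\big)\le3qR_le^{-t/(2q)}+0.3\,\delta_l .
\]
Therefore $\|v_t\|\le(3q+4)R_l\le R_{l-1}$. Moreover $e^{T/(2q)}\ge Q^{3\ell}\ge QR_l/\delta_l$, so that
\[
\|p_{T-1}-P_l(y)\|=\frac{\|x_T-\bar x\|}{1-q^{-2}}\le\frac43\Big(\frac{3q}{Q}+0.3\Big)\delta_l\le\delta_l .
\]

\emph{Step 3: The actual run is the ideal one with high probability.}
The ideal point $v_t$ depends only on $\xi_0,\dots,\xi_{t-1}$. It is therefore independent of $\omega_{l-1}$ and of $\xi_t$. By the induction hypothesis, $\PROX_{l-1}(v_t;\omega_{l-1})$ is within $\delta_{l-1}=\eta/Q$ of $P_{l-1}(v_t)$, except with probability $(2T)^{l-1}3D/Q$.

For a fixed real number, at most three of the $Q$ shifts place a discontinuity of the rounding map within distance $\eta/Q$ of it. So, outside a further event of probability at most $3D/Q$, the two vectors have the same rounding. If this holds for all $t<T$, the actual run equals the ideal run by induction on $t$. A union bound over $t$ ends the proof.
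\end{proof}

The complete method restarts Algorithm~\ref{alg:prox} $B$ times. It sets $\tilde x_0=0$ and $\tilde x_{r+1}=\PROX_\ell(\tilde x_r;\omega^{(r)})$ for $0\le r<B$, with independent seeds $\omega^{(r)}$. It returns the proximal gradient step
\begin{equation}\label{eq:output}
\hat x=\arg\min_x\Big\{\ve{\nabla f(\tilde x_B)}{x}+\frac n2\|x-\tilde x_B\|^2+\psi(x)\Big\}.
\end{equation}

\begin{theorem}\label{th:seed}
Let $g\le n$ be a power of two and $1\le\ell\le\sqrt\Lambda$. The method above is a successful $b$-bit method with budget $N$, where
\[
b=O\Big(\big(g+(n/\mu)^{1/(2\ell)}\big)\Lambda^4\Big),\qquad N\le n\sqrt{\frac{n}{g\mu}}\;\Lambda^{O(\ell)} .
\]
\end{theorem}

\begin{proof}
Let $z_0=0$ and $z_{r+1}=P_\ell(z_r)$. These points satisfy $F(z_r)\le F(0)$ and $\|z_r\|\le2\sqrt{2/\mu}$. For every $x\in\cX^*$, strong convexity of the proximal subproblem gives
\[
F(z_{r+1})-F^*+\frac{\lambda_\ell}2\|z_{r+1}-x\|^2\le\frac{\lambda_\ell}2\|z_r-x\|^2 .
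\]
By Assumption~\ref{ass:growth} and $\lambda_\ell\le\mu$, the squared distance to $\cX^*$ is at least halved at each step. Hence $\dist(z_B,\cX^*)^2\le2/(\mu Q)$.

The map $P_\ell$ is nonexpansive. As long as all calls have error at most $\delta_\ell=1/Q$, we have $\|\tilde x_r-z_r\|\le r/Q$, and so $\|\tilde x_r\|\le R_\ell$. By Proposition~\ref{prop:prox} and~\eqref{eq:Q}, all $B$ calls have this accuracy with probability at least $2/3$. In that case, \eqref{eq:group} with $\tau=n$ and the convexity of $f$ show that the point~\eqref{eq:output} satisfies
\[
F(\hat x)-F^*\le\frac n2\dist(\tilde x_B,\cX^*)^2\le\epsilon .
\]

The blocks that are queried depend only on the lists $\omega_0$. The method uses $B(M\log_2g+\ell TB)$ bits and at most $BT^\ell M\tau+n$ queries. The stated bounds follow from $q\le2(\tau/\mu)^{1/(2\ell)}$ and $g\tau\le2n$.
\end{proof}

\begin{corollary}\label{cor:seed}
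Let $d\ge d_0$, $b\ge1$ and $h=\min(b,n)$. The smallest budget $N_b$ of a successful $b$-bit method satisfies
\[
\frac{\ln(1/\epsilon)}{320}\ \le\ \frac{N_b}{n\sqrt{n/(h\mu)}}\ \le\ \exp\big(O(\sqrt{\Lambda\ln\Lambda})\big).
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, take $\ell=\lceil\sqrt{\Lambda/\ln\Lambda}\,\rceil$. There is a number $1\le Z=\exp\big(O(\sqrt{\Lambda\ln\Lambda})\big)$ such that, for every $g$, the method of Theorem~\ref{th:seed} uses at most $gZ$ bits and $Zn\sqrt{n/(g\mu)}$ queries. If $h\ge Z$, we take for $g$ the largest power of two not exceeding $h/Z$. If $h<Z$, we use Algorithm~\ref{alg:group} with $g=1$.
\end{proof}

\begin{remark}
Suppose that $d$, $1/\mu$ and $1/\epsilon$ are polynomial in $n$. Then Corollary~\ref{cor:seed} reads $N_b=n^{3/2+o(1)}/\sqrt{\mu\min(b,n)}$. Moreover, taking $g>n/2$ and a large enough constant $\ell$ in Theorem~\ref{th:seed} gives the randomized rate with $n$ bits, both up to polylogarithmic factors. We do not know whether the subpolynomial factor in Corollary~\ref{cor:seed}, or its dependence on $d$, can be removed.
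\end{remark}

\section{Extension to scalar coordinates}
\label{sec:scalar}

Theorem~\ref{th:lower} stores one direction per link in each block. When $d=1$, we give each link its own coordinates. Following~\cite{CDHS20}, we call a method \emph{zero-respecting} if, when $\psi=0$, its query points and its output are supported on coordinates for which it has already received a nonzero partial derivative. Coordinate descent and APPROX started at $0$ have this property, for all step sizes, samplings and restart times.

\begin{theorem}\label{th:scalar}
Let $d=1$, $K=\ln(1/\epsilon)/\sqrt\mu$ and $1\le h\le n/(15K)$. Consider a zero-respecting method with pattern entropy at most $h$ and budget
\[
N\le\frac{nK}{160}\Big(\frac{n}{hK}\Big)^{1/3}.
\]
There is an admissible problem, with $\psi=0$ and a $\mu$-strongly convex objective, on which $F(x_{N+1})-F^*>\epsilon$ for every random draw.
\end{theorem}

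\begin{proof}
Let $L=\ln(1/\epsilon)\ge9$ and $k=\lfloor h(n/(hK))^{2/3}\rfloor$. Then
\[
k\ge6h,\qquad k\ge\frac56\,h\Big(\frac{n}{hK}\Big)^{2/3},\qquad k^{3/2}\le\frac{n\sqrt{\mu h}}{L}.
\]
The parameter $a$ of~\eqref{eq:param} is at most $1/10$. Put $J=\lfloor L/(6a)\rfloor$, so that $J\ge L/(7a)$ and $m\le L/(3a)$. It follows that
\[
4km\le\frac{k^{3/2}L}{6\sqrt{\mu h}}\le\frac n6,\qquad sJ\ge\frac{2n}5\cdot\frac{K}{56}\sqrt{\frac kh}\ge N .
\]

We choose, one after the other, disjoint sets $C_0,\dots,C_{m-1}$ of $4k$ coordinates such that $|C_j\cap A|\le3k$ for all $A\in\cA_j$. To see that this is possible, draw $C_j$ uniformly among the unused coordinates. There are at least $4n/5$ of them, so a pattern $A$ covers at most a fraction $5/8$ of them. By Hoeffding's inequality for sampling without replacement~\cite{Hoe63},
\[
\Prob(|C_j\cap A|>3k)\le\exp\big(-2\cdot4k\cdot(1/8)^2\big)=e^{-k/8}<2^{-h}.
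\]
A union bound over $\cA_j$ shows that a suitable $C_j$ exists.

Let $(u_{ij})_{i\in I}$ be the standard basis vectors of the coordinates in $C_j$. For each $A\in\cA_j$, we put in $\cS_j$ a partition of $I$ with one part whose coordinates are all outside $A$.

We claim that in round $j$ every partial derivative returned for a coordinate of $\bigcup_{l>j}C_l$ is zero. Suppose that this holds for all queries before a query $x_t$ of round $j$. Since the method is zero-respecting, $x_t$ vanishes on $C_l$ for $l>j$. It also vanishes on $C_j\setminus A$, where $A$ is the pattern of round $j$. Lemma~\ref{l:block}(i) gives $w_l(x_t)=0$ for $l>j$, and the claim for this query follows from~\eqref{eq:grad}.

Since $N\le sJ$, the output vanishes on $C_l$ for all $l\ge J$. By Lemma~\ref{l:block}(ii), its gap for $\tilde f$ is at least $\theta^{2J}/20\ge e^{-3aJ}/20\ge\sqrt\epsilon/20>\epsilon$.
\end{proof}

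Restarted APPROX with independent coordinates needs $O(nK)$ queries. By Theorem~\ref{th:scalar}, it loses this rate under any generator whose seed has $o(n/K)$ bits. We do not claim that the exponent $1/3$ is sharp. Table~\ref{tab:summary} collects our results.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|c|}
\hline
Methods & Setting & Lower bound & Upper bound\\
\hline
Pattern entropy $h\le n$ & $d\ge d_0$ & $\Omega\big(nK\sqrt{n/h}\big)$ & $O\big(nK\sqrt{n/h}\big)$\\
\hline
$b$-bit, $1\le b\le n$ & $d\ge d_0$ & $\Omega\big(nK\sqrt{n/b}\big)$ & $nK\sqrt{n/b}\;e^{O(\sqrt{\Lambda\ln\Lambda})}$\\
\hline
Zero-respecting, $h\le n/(15K)$ & $d=1$ & $\Omega\big(nK(n/(hK))^{1/3}\big)$ & $O\big(nK\sqrt{n/h}\big)$\\
\hline
\end{tabular}
\caption{Number of block derivatives needed with limited randomness, where $K=\ln(1/\epsilon)/\sqrt\mu$.}
\label{tab:summary}
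\end{table}

\appendix

\section{Proofs of Lemmas~\ref{l:hide} and~\ref{l:nesterov}}

\begin{proof}[Proof of Lemma~\ref{l:hide}]
We build orthonormal vectors $q_1,\dots,q_T$ with $z_t\in\operatorname{span}(q_1,\dots,q_t)$ by the Gram--Schmidt process. When $z_t$ is already in the previous span, we choose $q_t$ by a fixed measurable rule. Each $q_t$ is then a function of $\ve u{q_1},\dots,\ve u{q_{t-1}}$.

By induction and rotation invariance, conditionally on these $t-1$ numbers, the component of $u$ orthogonal to $q_1,\dots,q_{t-1}$ is uniform on a sphere of radius at most $1$ in a space of dimension $\dim E-t+1$. Hence
\[
\Exp\sum_{t\le T}\ve u{q_t}^2\le\frac{T}{\dim E-T}.
\]
For every $t$ we have $\ve u{z_t}^2\le\|z_t\|^2\sum_{t'\le T}\ve u{q_{t'}}^2$, and Markov's inequality concludes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nesterov}]
We may assume that $\bar x=0$ and $\Phi(0)=0$. Let $\alpha=1/q$, $z_t=x_t+(q-1)(x_t-x_{t-1})$ and
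\[
E_t=\big(2\Phi(x_t)+\alpha^2\|z_t\|^2\big)^{1/2}.
\]
Then $v_t=(qx_t+z_t)/(q+1)$, and the point $u=(1-\alpha)z_t+\alpha v_t$ satisfies $\alpha u=v_t-(1-\alpha)x_t$.

Write $\gamma=\nabla\Phi(v_t)$. An exact step would produce $x^+=v_t-\gamma$ and $z^+=u-q\gamma$. By smoothness, convexity at $x_t$ and strong convexity at $0$,
\[
2\Phi(x^+)\le2\Phi(v_t)-\|\gamma\|^2\le2(1-\alpha)\Phi(x_t)+2\alpha\ve\gamma u-\alpha^3\|v_t\|^2-\|\gamma\|^2 .
\]
We add the identity $\alpha^2\|z^+\|^2=\alpha^2\|u\|^2-2\alpha\ve\gamma u+\|\gamma\|^2$ and use $\|u\|^2\le(1-\alpha)\|z_t\|^2+\alpha\|v_t\|^2$. This gives
\[
2\Phi(x^+)+\alpha^2\|z^+\|^2\le(1-\alpha)E_t^2 .
\]
The function $\sqrt{2\Phi}$ is $1$-Lipschitz, because $\|\nabla\Phi\|^2\le2\Phi$. Also $\|x_{t+1}-x^+\|\le\beta$ and $\alpha\|z_{t+1}-z^+\|\le\beta$. Thus $E_{t+1}\le(1-\alpha/2)E_t+\sqrt2\,\beta$. Since $E_0\le\sqrt2\|x_0\|$, we obtain
\[
E_t\le\sqrt2\,e^{-t/(2q)}\|x_0\|+3q\beta .
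\]
Finally, $\|x_t\|\le qE_t$ by strong convexity and $\|z_t\|\le qE_t$ by definition. The same bound holds for their convex combination $v_t$.
\end{proof}

\begin{thebibliography}{GKNS21}
\small

\bibitem[CDHS20]{CDHS20}
Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford.
Lower bounds for finding stationary points~I.
\emph{Mathematical Programming}, 184, 2020.

\bibitem[FQ18]{FQ18}
O.~Fercoq and Z.~Qu.
Restarting the accelerated coordinate descent method with a rough strong convexity estimate.
arXiv:1803.05771, 2018.

\bibitem[FR15]{FR15}
O.~Fercoq and P.~Richt\'arik.
Accelerated, parallel, and proximal coordinate descent.
\emph{SIAM Journal on Optimization}, 25(4), 2015.

\bibitem[GKNS21]{GKNS21}
A.~Garg, R.~Kothari, P.~Netrapalli and S.~Sherif.
No quantum speedup over gradient descent for non-smooth convex optimization.
In \emph{ITCS}, 2021.

\bibitem[HFY19]{HFY19}
R.~Hannah, F.~Feng and W.~Yin.
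A2BCD: Asynchronous acceleration with optimal complexity.
In \emph{ICLR}, 2019.

\bibitem[HK18]{HK18}
W.~M. Hoza and A.~R. Klivans.
Preserving randomness for adaptive algorithms.
In \emph{RANDOM}, 2018.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[JKSW25]{JKSW25}
Y.~Jin, I.~Karmarkar, A.~Sidford and J.~Wang.
Reusing samples in variance reduction.
Preprint, 2025.

\bibitem[LL18]{LL18}
H.~Li and Z.~Lin.
On the complexity analysis of the primal solutions for the accelerated randomized dual coordinate ascent.
arXiv:1807.00261, 2018.

\bibitem[LLX15]{LLX15}
Q.~Lin, Z.~Lu and L.~Xiao.
An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization.
\emph{SIAM Journal on Optimization}, 25(4), 2015.

\bibitem[LMH15]{LMH15}
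H.~Lin, J.~Mairal and Z.~Harchaoui.
A universal catalyst for first-order optimization.
In \emph{NIPS}, 2015.

\bibitem[LS13]{LS13}
Y.~T. Lee and A.~Sidford.
Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems.
In \emph{FOCS}, 2013.

\bibitem[LW19]{LW19}
C.-P. Lee and S.~J. Wright.
Random permutations fix a worst case for cyclic coordinate descent.
\emph{IMA Journal of Numerical Analysis}, 39(3), 2019.

\bibitem[Nes05]{Nes05}
Y.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103, 2005.

\bibitem[Nes12]{Nes12}
Y.~Nesterov.
Efficiency of coordinate descent methods on huge-scale optimization problems.
\emph{SIAM Journal on Optimization}, 22(2), 2012.

\bibitem[NF19]{NF19}
I.~Necoara and O.~Fercoq.
Linear convergence of dual coordinate descent on non-polyhedral convex problems.
arXiv:1911.06014, 2019.

\bibitem[NY83]{NY83}
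A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[SLB11]{SLB11}
M.~Schmidt, N.~Le~Roux and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
In \emph{NIPS}, 2011.

\bibitem[SY21]{SY21}
R.~Sun and Y.~Ye.
Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version.
\emph{Mathematical Programming}, 185, 2021.

\bibitem[SZ99]{SZ99}
M.~Saks and S.~Zhou.
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$.
\emph{Journal of Computer and System Sciences}, 58(2), 1999.

\bibitem[WS16]{WS16}
B.~Woodworth and N.~Srebro.
Tight complexity bounds for optimizing composite objectives.
In \emph{NIPS}, 2016.

\end{thebibliography}

\end{document}
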